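# Non-stochastic Budgeted Online Pricing with Subadditive Valuations: The Optimal Ratio under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer with a budget posts prices to $n$ sellers in each of $T$ time slots, observes who accepts, and competes with the best fixed price vector. Costs and valuations are adversarial. Previous guarantees that are polynomial in $n$ assume that values add up across sellers. We determine the optimal competitive ratio, up to constant factors, for all monotone subadditive valuations. If the benchmark's reward is known within a factor $\kappa\ge2$ and $\Lambda=1+\ln\kappa$, the ratio is
$$\Theta\Big(\Lambda+\frac{\ln n}{\ln(2+\ln n/\Lambda)}\Big).$$
Our policy, Ladder-based Pricing (LAP), attains it with $\alpha$-regret that grows as $\sqrt T$, polynomially in $n$, and logarithmically in the number of candidate prices. With no information about the benchmark, its ratio is $O(\ln(nT))$. The matching lower bound is information-theoretic and holds for a fixed, known XOS valuation. In stationary markets the optimal ratio is $\Theta(\ln n/\ln\ln n)$. For submodular valuations the ratio $\Theta(\Lambda)$ is attained in polynomial time, while general monotone valuations force a ratio of $n^{\Omega(1)}$.

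## 1 Introduction

Crowdsourcing requesters and advertisers buy from the same sellers repeatedly and pay from one budget. Sellers' costs are private, and they change in ways that no fixed distribution describes. Liu et al. (2025) formalized this as *non-stochastic budgeted online pricing with semi-bandit feedback*. They asked whether the best fixed price vector can be learned. Their aim was square-root $\alpha$-regret, polynomial in the number of sellers and logarithmic in the size of the price grid.

**Our Challenges.** First, sellers in these markets are substitutes. Two workers who cover the same area, or two placements with the same audience, are worth less together than the sum of their values. Without additivity the problem no longer splits by seller, and $K$ candidate prices give $K^n$ actions.

Second, costs are never observed. The reward of a price vector depends on the joint response of all sellers at exactly those prices. Costs can be arbitrarily correlated, so learning each seller's supply curve does not determine this reward.

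Third, the buyer must decide how much budget to save for an unknown future. This alone costs a logarithmic factor, which could multiply any factor lost to the first two difficulties.

### Main Contributions

Suppose the benchmark's reward is known within a factor $\kappa$. Taking $\kappa=T$ requires no information. Write
$$\Lambda=1+\ln\kappa,\qquad R(n,\kappa)=\Lambda+\frac{\ln n}{\ln(2+\ln n/\Lambda)}.$$

1. **A policy for all subadditive valuations.** LAP has ratio $O(R(n,\kappa))$ with high probability against an adaptive adversary (Theorem 3). Its additive loss is $\mathrm{poly}(n)\cdot\tilde O(\sqrt{T\ln K})$. When $\kappa\ge n$, its ratio is of the order already necessary for one seller with a known value.
2. **A matching lower bound.** The ratio $\Omega(R(n,\kappa))$ is necessary (Theorems 1 and 4). Even with a known XOS valuation and i.i.d. cost vectors, beating $\ln n/\ln\ln n$ takes $\exp(n^{\Omega(1)})$ slots. This loss disappears if costs are revealed after each slot, so it is the price of accept/reject feedback.
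3. **The rest of the valuation hierarchy.** Together with Corollary 2, these theorems give the following picture.

| Valuations | Optimal ratio |
|---|---|
| additive, submodular | $\Theta(\Lambda)$, in polynomial time |
| XOS, subadditive | $\Theta(R(n,\kappa))$ |
| monotone | at least $n^{\Omega(1)}$ |

For subadditive valuations LAP keeps one weight per price vector, so that guarantee is statistical rather than computational. We have not optimized constants.

### Related Work

**Procurement Pricing.** Budget-feasible procurement was introduced by Singer (2010).

(1) *With bids or priors.* Bei et al. (2012) treat XOS and subadditive valuations when sellers report costs. Balkanski and Hartline (2016) post prices for submodular valuations and known independent cost distributions.

(2) *With unknown information.* Badanidiyuru, Kleinberg, and Singer (2012) and Singla and Krause (2013) learn prices from sellers who arrive one at a time in a stochastic model. Charalampopoulos, Fotakis, and Tolias (2026) prove an $\Omega(\ln n/(\ln\ln n)^2)$ bound for XOS valuations under random arrivals. Their instance has known costs and an unknown valuation, and is played once. Ours has a known valuation and unknown costs, and is played exponentially many times. Castiglioni, Lunghi, and Marchesi (2026) learn fixed prices for correlated agents from one-bit feedback on i.i.d. samples, with bounds exponential in the number of agents.

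**Comparison with Existing Works.** The closest result is that of Immorlica et al. (2019), who prove a tight $\Theta(\ln T)$ ratio for adversarial bandits with knapsacks. Applied here, their additive term is exponential in $n$. Their semi-bandit extension, like that of Sankararaman and Slivkins (2018), needs additive rewards and is polynomial in $K$. Streeter and Golovin (2008) handle submodular rewards with known costs and a separate budget in each slot. We know of no earlier polylogarithmic ratio with $\mathrm{poly}(n)$ regret for subadditive valuations.

Liu et al. (2025, Theorem 3) state an $\tilde O(\sqrt B)$ bound on the $\alpha$-regret with budget $B$, where $\alpha\ge1/2$ when all values are equal. Theorem 1 below shows that this cannot hold as stated. Corollary 1 gives a square-root guarantee against fixed prices in their setting. We do not use their feedback graphs, because the probability that a price is revealed depends on the unseen cost (cf. Cohen, Hazan, and Koren 2016).

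Several of our tools are borrowed. Querying at quantiles of an exponential-weights distribution is due to Okoroafor et al. (2023), who estimate a one-dimensional CDF. Phases with geometrically increasing guesses of the optimum follow Immorlica et al. (2019). Our lower bound uses hidden-set XOS functions (Mirrokni, Schapira, and Vondrák 2008), soft covering (Wyner 1975), and polynomial designs (Nisan and Wigderson 1994). The new steps are the splitting of price vectors along geometric quantiles and the market in which a correlation is visible at only one price per seller.

## 2 Preliminaries

**Non-stochastic Pricing Bandits.** There are sellers $[n]$, a known horizon $T$, and a budget $B\le nT$. In slot $t$ an adversary chooses costs $c_t^i>0$ and a monotone valuation $f_t:2^{[n]}\to[0,1]$ with $f_t(\emptyset)=0$. It may use the past, but not the buyer's current coins. The buyer posts $p\in[0,1]^n$. Price $0$ means no offer, and a seller with cost above $1$ is *absent*. The accepting set, reward and payment are
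$$S_t(p)=\{i:c_t^i\le p_i\},\qquad r_t(p)=f_t(S_t(p)),\qquad m_t(p)=\sum_i m_t^i(p_i),$$
where $m_t^i(x)=x\,\mathbb I\{c_t^i\le x\}$.

A valuation is *subadditive* if $f(S\cup S')\le f(S)+f(S')$. It is *XOS* if it is a maximum of nonnegative additive functions, and *submodular* if marginal values decrease as the set grows. Submodular valuations are XOS, and XOS valuations are subadditive.

**Semi-bandit Feedback.** The buyer observes $S_t(p)$ and can evaluate $f_t$ on subsets of $S_t(p)$, that is, on what was bought. For additive valuations this is the feedback of Liu et al. (2025).

**The Objective.** A policy never spends more than $B$. We write $G$ for its total reward. Let $\Pi$ be a finite set of price vectors containing $0$. The main case is $\Pi=A^n$ for a grid $A$ of $K$ prices. The benchmark may mix over $\Pi$ and stop at any time:
$$\mathrm{OPT}=\max_{\nu,\ \tau\le T}\Big\{\sum_{t\le\tau}\nu(r_t)\ :\ \sum_{t\le\tau}\nu(m_t)\le B\Big\}.$$
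Here $\nu$ is a distribution on $\Pi$ and $\nu(g)=\mathbb E_{p\sim\nu}\,g(p)$. In our lower bounds a single price vector earns $\Omega(\mathrm{OPT})$, and the policy may post arbitrary real prices.

**Regrets.** The $\alpha$-regret is $\mathbb E[\alpha\,\mathrm{OPT}-G]$. The buyer is given a range $[V,\kappa V]$, which is *valid* if it contains $\mathrm{OPT}$. We call the ratio $1/\alpha$ *attainable* if, for some fixed $\epsilon>0$, a policy has $\alpha$-regret at most $\mathrm{poly}(n,\kappa,\ln K,T/B)\cdot T^{1-\epsilon}$ whenever the range is valid.

## 3 Best Fixed-Price Policy in Hindsight

Two limits on learning this benchmark already appear with additive values. The first adapts the online knapsack lower bound of Zhou, Chakrabarty, and Lukose (2008).

**Theorem 1.** *Let $H,B$ be positive integers and $T=H2^{H-1}B$. Consider one seller whose items all have value $1$, with $\Pi=\{0,1,\frac12,\dots,2^{1-H}\}$. For every policy there is a cost sequence with $B\le\mathrm{OPT}\le2^{H-1}B$ and $\mathbb E\,G\le\frac4H\mathrm{OPT}$. Hence every attainable ratio is $\Omega(\Lambda)$.*

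*Proof.* Divide time into equal blocks $0,\dots,H-1$. In sequence $h$, block $g$ has cost $2^{-g}$ if $g\le h$ and cost $1$ otherwise. The fixed price $2^{-h}$ buys $2^hB$ items, and no policy can buy more.

Let $B_g$ be the policy's expected spending in block $g$ of sequence $H-1$. Its behavior on sequence $h$ is the same through block $h$, so its expected reward there is $G_h\le B+\sum_{g\le h}2^gB_g$. Thus $\sum_h2^{-h}G_h\le4B$, and some $h$ has $G_h\le\frac4H2^hB$. ∎

For $H=9$ and any $\alpha\ge1/2$, the $\alpha$-regret is at least $B/18$. This is the conflict with Liu et al. (2025, Theorem 3).

The second limit concerns the additive loss.

**Theorem 2.** *Let $\alpha\in(0,1]$ and $M=\lfloor\min\{B,T,\alpha nT/(8B)\}\rfloor\ge1$. On a grid of $T+1$ prices, every policy has $\alpha$-regret at least $\alpha M/2$ on some additive instance with $\mathrm{OPT}=M$.*

*Proof.* Let $c_t^i=1-t/(2T)$, and let the grid consist of these costs and $0$. Choose uniformly a seller and one of $\lfloor T/M\rfloor$ disjoint windows of $M$ slots. That seller's items in that window have value $1$, and all other items have value $0$. Offering only that seller the first cost of the window earns $M$.

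If all values were $0$, the policy would buy at most $2B$ items. So it buys a valuable item with probability at most $2B/(n\lfloor T/M\rfloor)\le4BM/(nT)\le\alpha/2$. ∎

Thus an additive loss of order $nT/B$ is unavoidable, and it reaches order $\sqrt T$ when $B\approx\sqrt T$.

## 4 The Non-stochastic Pricing Bandit

LAP keeps exponential weights $\mu$ on $\Pi$ and summarizes them by a short *ladder* of price vectors. Rounding any $p\in\Pi$ up to the ladder splits the sellers into *pieces*, one per rung. By subadditivity, the pieces together are worth at least as much as $p$. Posting one rung to all sellers reveals the value of that rung's piece for every $p$ at once.

The buyer earns reward by posting one piece at a time. This lowers spending by the same factor as reward, and the saving pays for both the rounding and the uncertainty about $\mathrm{OPT}$. That is why the two losses do not multiply.

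**Parameters.** Fix a failure probability $\delta$, and set $H=1+\lceil\log_2\kappa\rceil$ and $\ell=\ln(6H|\Pi|/\delta)$.

- For subadditive valuations, let $\beta=2+\sqrt{\ln n/\Lambda}$ and $L=1+\lceil\log_\beta n\rceil$.
- For submodular valuations, let $\beta=2$ and $L=0$.

Define
$$s=\frac1{L+2+\beta H},\qquad w_j=s\beta^{1-j}.$$
In the submodular case $1/s=O(\Lambda)$. In the subadditive case $1/s=O(R(n,\kappa))$, because $\xi=\ln n/\Lambda$ satisfies $\ln\beta\ge\frac12\ln(2+\xi)$ and $\sqrt\xi=O(1+\xi/\ln(2+\xi))$.

Let $J\ge1$ be the first index with $w_J\le B/(48nTH)$, and put $\gamma=w_J$. Since $s\beta H\le1$ and $B\le nT$,
$$\frac{sB}{48nT}\le\gamma\le\min\Big\{s,\frac B{48nTH}\Big\}.\tag{1}$$

### Feedback

We fix a slot and drop the index $t$.

**Price Ladders.** The rungs $q^0\le\dots\le q^J$ are given by $q_i^0=0$, $q_i^J=1$, and
$$q_i^j=\max\{x:\ \mu(p_i\ge x)\ge\beta^{-j}\}\qquad(0<j<J).$$
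For $p\in\Pi$, define the rounded-up and rounded-down indices
$$u_i(p)=\min\{j:p_i\le q_i^j\},\qquad d_i(p)=\max\{j<J:q_i^j\le p_i\}.$$
We have $u_i(p)\ge j$ exactly when $p_i>q_i^{j-1}$, and $d_i(p)\ge j$ exactly when $p_i\ge q_i^j$. Therefore
$$\mu(u_i\ge j)\le\beta^{1-j}\quad(1\le j\le J),\qquad\mu(d_i\ge j)\ge\beta^{-j}\quad(1\le j<J).\tag{2}$$
The pieces of $p$ are the sets $N_j(p)=\{i:u_i(p)=j\}$ for $1\le j\le J$.

### The LAP Policy

Each slot produces estimates $\hat r(p)$ and $\hat m(p)$ for all $p\in\Pi$.

**Price Selection for Subadditive Valuations.** The buyer takes one of the following actions.

- *Probe rung $j$*, with probability $w_j$ for each $1\le j\le J$. Post $q^j$ and set
$$\hat r(p)=\frac{f(S(q^j)\cap N_j(p))}{w_j},\qquad\hat m(p)=\frac1{w_j}\sum_{i:\,d_i(p)=j}m^i(q_i^j).$$
- *Post a piece*, with probability $s\mu(p)$ for each pair $(p,j)$ with $N_j(p)\ne\emptyset$. Offer $q_i^j$ to each $i\in N_j(p)$ and nothing to the others. Set $\hat r=\hat m=0$.
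- With the remaining probability, make no offer and set $\hat r=\hat m=0$.

These probabilities are valid. A vector $p$ has at most $L-1+|\{i:u_i(p)\ge L\}|$ nonempty pieces. By (2), the $\mu$-average of this number is at most $L-1+n\beta^{1-L}\le L$. So the first two kinds of action have total probability at most $2s+sL\le1$.

**Price Selection for Submodular Valuations.** Independently for each seller, draw $j_i=j$ with probability $w_j$ for $1\le j\le J$, and $j_i=0$ otherwise. Offer $q_i^{j_i}$. Let $S$ be the accepting set and $\Delta_i=f(S\cap[i])-f(S\cap[i-1])$. Set
$$\hat r(p)=\sum_{i:\,u_i(p)=j_i\ge1}\frac{\Delta_i}{w_{j_i}},\qquad\hat m(p)=\sum_{i:\,d_i(p)=j_i\ge1}\frac{m^i(q_i^{j_i})}{w_{j_i}}.$$

**Estimation Update.** Phase $h$ uses
$$\lambda_h=\frac{2^{h-1}}B\max\Big\{\frac V{10},\frac{10^4\ell}\gamma\Big\},\qquad\eta_h=\frac\gamma{1+n\lambda_h}.$$

> **Algorithm 1: The Ladder-based Pricing (LAP) Policy**
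>
> For $h=1,\dots,H$:
> 1. Set $W(p)=1$ for all $p\in\Pi$.
> 2. While slots remain and this phase has spent less than $B/(2H)$:
>    - build the ladder of $\mu\propto W$, select prices, and compute $\hat r,\hat m$;
>    - multiply each $W(p)$ by $\exp\big(\eta_h(\hat r(p)-\lambda_h\hat m(p))\big)$.
>
> Make no offers after phase $H$.

### Regret Analysis

**Upper Bound of Regret.**

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the valuations be subadditive, let $R=R(n,\kappa)$, and suppose $B\ge Cn\sqrt{RT\ell}$. Then LAP never exceeds the budget, and with probability at least $1-\delta$,*
$$G\ \ge\ \frac{\min\{\mathrm{OPT}-V/2,\ \kappa V\}}{CR}-\frac{CnT\ell}B.$$
*For submodular valuations the same holds with $R=\Lambda$. In that case, if $\Pi=A^n$, each slot takes $\mathrm{poly}(n,K,\ln T)$ time.*

For a valid range the first term is at least $\mathrm{OPT}/(2CR)$. The second term is at most $\sqrt{T\ell}$. By Theorem 2, its dependence on $nT/B$ cannot be removed.

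Let $X$ and $Y$ be the buyer's reward and payment in a slot. A bar denotes expectation over the buyer's coins in that slot, given the past and the adversary's current choice.

**Lemma 1.** *Under either selection rule, $0\le\hat r\le1/\gamma$ and $0\le\hat m\le n/\gamma$. Moreover:*

*(a) $r(p)\le\bar r(p)+\bar X$ and $\bar m(p)\le m(p)$ for every $p\in\Pi$, where $\bar r,\bar m$ are the means of $\hat r,\hat m$;*

*(b) $\bar X\ge s\,\mu(\bar r)$;*

*(c) $\bar Y\le3s\beta\,\mu(\bar m)+3\gamma n$.*

*Proof.* The ranges follow from $w_j\ge\gamma$ and $\sum_i\Delta_i=f(S)\le1$.

*Payments.* Both rules give $\bar m(p)=\sum_im^i(q_i^{d_i(p)})$. This is at most $m(p)$ because each $m^i$ is nondecreasing. Put $D_i^j=m^i(q_i^j)-m^i(q_i^{j-1})\ge0$. By (2),
$$\mu(\bar m)\ge\sum_i\sum_{0<j<J}\beta^{-j}D_i^j.$$
Seller $i$ is offered a rung of index at least $j$ with probability at most $3w_j$. Indeed, probes or independent draws contribute at most $2w_j$, and pieces contribute $s\mu(u_i\ge j)\le w_j$. Hence $\bar Y\le\sum_i\sum_{j=1}^J3w_jD_i^j$. The terms with $j<J$ total at most $3s\beta\mu(\bar m)$, and those with $j=J$ total at most $3\gamma n$.

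*Subadditive rewards.* Here $\bar r(p)=\sum_jf(S(q^j)\cap N_j(p))$. The sets in this sum cover $S(p)$, so $r(p)\le\bar r(p)$ by monotonicity and subadditivity. Posting pieces contributes exactly $s\mu(\bar r)$ to $\bar X$.

*Submodular rewards.* Let $a_i$ be the expected marginal value of $i$ with respect to $S\cap[i-1]$. This set is independent of $j_i$, so
$$\bar r(p)=\sum_ia_i\,\mathbb I\{c^i\le q_i^{u_i(p)}\},\qquad\bar X=\sum_ia_i\sum_{j\ge1}w_j\,\mathbb I\{c^i\le q_i^j\}.$$
Since $s\mu(u_i=j)\le w_j$, (b) follows. By monotonicity and submodularity,
$$f(S(p))\le f(S)+\sum_{i\in S(p)}\big(f(S\cup\{i\})-f(S)\big),$$
and the $i$-th summand has expectation at most $a_i$. This gives (a). ∎

We also use a standard concentration bound.

**Lemma 2.** *Let $Z_t\in[0,a]$ be an adapted sequence with conditional means $\bar Z_t$. Each of the following holds for all prefixes simultaneously with probability at least $1-e^{-\ell}$:*
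$$\sum Z_t\le2\sum\bar Z_t+a\ell,\qquad\sum Z_t\ge\tfrac12\sum\bar Z_t-a\ell.$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\big(\sum(Z_t-2\bar Z_t)/a\big)$ and $\exp\big(\sum(\bar Z_t/2-Z_t)/a\big)$ are supermartingales. Apply Ville's maximal inequality. ∎

*Proof of Theorem 3.* Choose $C$ so that the hypothesis implies $B\ge700n\sqrt{T\ell/s}$. Then (1) gives
$$n\ell/\gamma\le B/10^4,\qquad n\le n\ell\le B/(8H).\tag{3}$$
A phase spends at most $B/(2H)+n\le B/H$, so the budget is respected.

Within each phase, apply the upper bound of Lemma 2 to $Y$, $\mu(\hat r)$ and every $\hat m(p)$. Apply the lower bound to $X$, $\mu(\hat m)$ and every $\hat r(p)$. This is legitimate because the phase of a slot is determined by the past. There are at most $6H|\Pi|$ events, so all hold with probability at least $1-\delta$. Assume that they do.

*Step 1: one phase.* Fix a phase $h$. Write $\lambda=\lambda_h$ and $\eta=\eta_h$, and let $G_h$ be the reward earned in the phase. Sums below run over any prefix of the phase.

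Both $\eta\hat r$ and $\eta\lambda\hat m$ lie in $[0,1]$, and $e^{a-b}\le1+2a-b/2$ for $a,b\in[0,1]$. So each slot multiplies the total weight by at most $\exp\big(2\eta\mu(\hat r)-\eta\lambda\mu(\hat m)/2\big)$. The total weight starts at $|\Pi|\le e^\ell$ and is always at least $W(p)$. Hence
$$\sum\big(\hat r(p)-\lambda\hat m(p)\big)\le\frac\ell\eta+\sum\Big(2\mu(\hat r)-\frac\lambda2\mu(\hat m)\Big).$$
Now apply the concentration bounds, use $1/\eta=(1+n\lambda)/\gamma$, and multiply by $2$:
$$\sum\Big(\bar r(p)-4\lambda\bar m(p)+\frac\lambda2\mu(\bar m)\Big)\le8\sum\mu(\bar r)+\frac{8\ell}\eta.$$
By Lemma 1(a), we may replace $\bar r(p),\bar m(p)$ by $r(p),m(p)$ if we add $\sum\bar X$ on the right. By Lemma 1(b) and $\eta\le s$, the right side is then at most
$$\frac9s\sum\bar X+\frac{8\ell}\eta\le\frac{18}s(G_h+\ell)+\frac{8\ell}\eta\le\frac{18}sG_h+\frac{26\ell}\eta.$$
The definition of $\lambda$ and (3) give $\ell/\eta\le2\lambda B/10^4$. So for every $p\in\Pi$,
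$$\sum\Big(r(p)-4\lambda m(p)+\frac\lambda2\mu(\bar m)\Big)\le\frac{18}sG_h+\frac{\lambda B}{96}.\tag{4}$$

*Step 2: a phase that spends its allowance earns its share.* Call a phase *complete* if it spends at least $B/(2H)$. For such a phase, Lemma 1(c) gives
$$\frac B{2H}\le6s\beta\sum\mu(\bar m)+6\gamma nT+n\ell.$$
By (1) and (3), the last two terms total at most $B/(4H)$. Thus $\sum\mu(\bar m)\ge B/(24s\beta H)\ge B/24$. Taking $p=0$ in (4), we obtain
$$\lambda_hB\le1728\,G_h/s.\tag{5}$$

*Step 3: comparison with the benchmark.* If phase $H$ is complete, then (5) and $\lambda_HB\ge\kappa V/10$ give $G\ge s\kappa V/17280$.

Otherwise every slot belongs to one of the phases $1,\dots,h'$, and all phases before $h'$ are complete. Let $(\nu,\tau)$ attain $\mathrm{OPT}$. Average (4) over $\nu$, using the slots up to $\tau$. Since $\nu$ pays at most $B$, it earns at most $18G_h/s+5\lambda_hB$ in phase $h$. By (5),
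$$\sum_{h\le h'}\lambda_hB=\lambda_1B+2\sum_{h<h'}\lambda_hB\le\lambda_1B+3456\,G/s.$$
Therefore
$$\mathrm{OPT}\le\frac V2+\frac{5\cdot10^4\ell}\gamma+\frac{17298\,G}s.$$
The claimed bound follows from $s/\gamma\le48nT/B$ and $1/s=O(R)$.

Finally, the submodular estimates are sums of functions of single coordinates of $p$. For $\Pi=A^n$, the distribution $\mu$ therefore remains a product and is stored with $nK$ weights. ∎

The proof never uses that the vectors in $\Pi$ are constant over time. It applies to any finite class of rules that announce prices at the start of each slot, such as contextual pricing rules.

**Corollary 1.** *Suppose valuations are subadditive, each single item is worth at most $v_{max}$, and all costs are at least $c_{min}$, where $c_{min}\le1$. For every budget, and with no range given, there is a policy with $1/\alpha=O(\ln(nT))$ and $\alpha$-regret*
$$O\Big(n\frac{v_{max}}{c_{min}}\sqrt{T\ell}\Big),$$
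*where $\delta=1/T$. For additive values in $[v_{min},v_{max}]$, costs in $[c_{min},1]$, and $\Pi=A^n$ with $0,1\in A$, the same holds in polynomial time with $1/\alpha=O\big(1+\ln\frac{v_{max}}{v_{min}c_{min}}\big)$.*

*Proof.* Divide all values by $nv_{max}$, and take $V=1$ and $\kappa=T$. If the budget condition holds, apply Theorem 3. If it fails, then $\mathrm{OPT}\le Bv_{max}/c_{min}$ in the original units, so making no offers meets the bound.

In the additive case, offering price $1$ to everyone with probability $B/(nT)$ shows that $\mathrm{OPT}\ge Bv_{min}$. So the range $[Bv_{min},Bv_{max}/c_{min}]$ is valid, and we use the submodular rule with this range. ∎

**Lower Bound of Regret.** For $\kappa>n$ we have $R(n,\kappa)=O(\Lambda)$, so Theorem 1 already shows that LAP is optimal. The next theorem covers the remaining range.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n$ be large enough, $2\le\kappa\le n$, and $n\le T\le\exp(n^{1/5})$. There exist an XOS valuation $f$, a grid of $O(\ln^2n)$ prices, a budget $B\ge T/n$, and a number $V\ge T/n^2$ such that every policy, even one that knows $f_t=f$ for all $t$, has a cost sequence with*
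$$V\le\mathrm{OPT}\le\kappa V\qquad\text{and}\qquad\mathbb E\,G\le\frac C{R(n,\kappa)}\mathrm{OPT}.$$

Thus the $\alpha$-regret is at least $T/\mathrm{poly}(n)$ whenever $\alpha\ge2C/R(n,\kappa)$, and such ratios are not attainable.

In the construction, a seller sometimes has a small discount that is visible at only one of $L$ prices. A hidden price vector collects about $kL$ discounts per slot, all within one clause of $f$. A vector chosen without knowing it sees only about $k$ of them. There are enough clauses for that many to lie in one clause by chance.

**Construction.** We reuse the letters $\beta,L,H$ for the parameters of the construction. Let $Q$ be a prime in $[\sqrt n/2,\sqrt n]$ and $k=\lfloor\sqrt Q\rfloor$. Let $b\ge3$ and $L\ge16$ be integers such that $\beta=b^2$ satisfies $\beta^{L+1}\le Q^{1/3}$. Put $D=\beta^{8k}$.

Sellers are the pairs $(i,a)\in\mathbb F_Q^2$. Any remaining sellers are always absent. For each polynomial $\varphi$ of degree less than $k$ over $\mathbb F_Q$, we will choose sets $C_{\varphi,1},\dots,C_{\varphi,D}\subseteq\mathbb F_Q$. The valuation is the XOS function
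$$f(S)=\frac1Q\max_{\varphi,d}\big|\{i\in C_{\varphi,d}:(i,\varphi(i))\in S\}\big|.$$

Given cost levels $\pi_0>\dots>\pi_L$, the *null law* $P_0$ generates one slot as follows.

1. Draw $\varphi$ uniformly. Only the sellers $(i,\varphi(i))$ are present.
2. Independently for each $i$, draw $\sigma_i=j$ with probability $\beta^{-j}$ for $j\in[L]$, and $\sigma_i=0$ otherwise. Also draw an independent bit $z_i$ with mean $1/\beta$.
3. Seller $(i,\varphi(i))$ has cost $\pi_0$ if $\sigma_i=0$, and cost $\pi_{\sigma_i-1+z_i}$ otherwise.

The hidden vector $x$ is drawn once. Its coordinates are independent, with $x_i=j$ with probability $k\beta^{j+1}/Q$ for $j\in[L]$, and $x_i=\bot$ otherwise. These probabilities sum to at most $2Q^{-1/6}\le1$. The *planted law* $P_x$ differs from $P_0$ in one step. It draws $d\in[D]$ uniformly in each slot and sets $z_i=\mathbb I\{i\in C_{\varphi,d}\}$ whenever $\sigma_i=x_i$.

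The response to a price vector depends only on its *query* $y:\mathbb F_Q^2\to\{0,\dots,L+1\}$, which counts the levels exceeding each offered price. Let $\mathrm{TV}(x,y)$ be the total variation distance between the laws of $(\varphi,\sigma,S)$ under $P_0$ and $P_x$, where $S$ is the accepting set for $y$.

We use the following Chernoff bounds for a sum $Z$ of independent indicators. First, $\Pr[Z\ge3m]\le e^{-m}$ whenever $m\ge\mathbb EZ$. Second, each of the events $Z\le\mathbb EZ/2$ and $Z\ge2\mathbb EZ$ has probability at most $e^{-\mathbb EZ/8}$.

**Lemma 3.** *For large $Q$, the sets can be chosen so that:*

*(i) $Q/(2\beta)\le|C_{\varphi,d}|\le2Q/\beta$ for all $\varphi,d$;*

*(ii) $\mathbb E_{P_0}\big(Qf(S)-17k-|S|/b\big)^+\le2e^{-k}$ for every query $y$;*

*(iii) $\mathbb E_x\mathrm{TV}(x,y)\le4e^{-k}$ for every query $y$.*

*Proof.* Put each $i$ into each set independently with probability $1/\beta$. There are at most $Q^{2k}$ sets, and each violates (i) with probability at most $2e^{-Q/(8\beta)}$. So (i) holds with probability $1-o(1)$.

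Fix $y$ and condition on $\varphi$. We first bound the quantities in (ii) and (iii) on average over the sets.

For (ii), let $I=\{i:(i,\varphi(i))\in S\}$. Under $P_0$ it is independent of the sets. Distinct polynomials agree at fewer than $k$ points, so clauses of other polynomials do not affect the positive part. The quantity in (ii) is therefore $Z^+$, where
$$Z=\max_d|I\cap C_{\varphi,d}|-17k-|I|/b.$$
For fixed $I$, we have $\mathbb E\,b^{|I\cap C_{\varphi,d}|}\le(1+1/b)^{|I|}\le b^{|I|/b}$. Since $D=b^{16k}$,
$$\mathbb EZ^+\le\mathbb E\,b^Z\le Db^{-17k}\le e^{-k}.$$

For (iii), write $y_i=y(i,\varphi(i))$. Given $\sigma$, the decision of seller $(i,\varphi(i))$ depends on $z_i$ only if $y_i=\sigma_i\ge1$. Among these bits, $P_x$ alters only those in
$$U=\{i:y_i=\sigma_i=x_i\},$$
and the other bits remain independent of them. Given $x$ and $\sigma$, the distance is thus at most the distance between two laws on $\{0,1\}^U$. One is the product law $P$ of $z_U$. The other is the empirical law $\hat P$ of the $D$ traces $C_{\varphi,d}\cap U$. These traces are independent samples from $P$, so the expected distance is
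$$\sum_\zeta\mathbb E\big(P(\zeta)-\hat P(\zeta)\big)^+\le\sum_\zeta P(\zeta)\min\big\{1,(DP(\zeta))^{-1/2}\big\}.\tag{6}$$

Now draw $x$, $\sigma$ and $\zeta\sim P$. Independently, each $i$ lies in $U$ with probability at most $k\beta/Q$, and lies in $U$ with $\zeta_i=1$ with probability at most $k/Q$. Except with probability $2e^{-k}$, we have $|U|\le3\beta k$ and $\zeta$ has at most $3k$ ones. In that case
$$P(\zeta)\ge\beta^{-3k}(1-1/\beta)^{3\beta k}\ge\beta^{-6k}.$$
So (6) averages to at most $2e^{-k}+\beta^{-k}\le3e^{-k}$.

For fixed $y$, each left side in (ii) and (iii) is an average over the $Q^k$ polynomials. The terms lie in $[0,Q]$. They are independent, because the term for $\varphi$ depends only on the sets $C_{\varphi,\cdot}$. By Hoeffding's inequality, the average exceeds its mean by $e^{-k}$ with probability at most $\exp(-2Q^{k-2}e^{-2k})$. A union bound over the $(L+2)^{Q^2}$ queries completes the proof. ∎

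*Proof of Theorem 4.* Fix the sets of Lemma 3, and let $H=\max\{1,\lfloor\log_2(\kappa/48)\rfloor\}$. Block $h\in[H]$ has $T_h=2^{h-1}\lfloor T/(2^H-1)\rfloor$ slots and uses the cost levels
$$\pi_{h,j}=2^{1-h}\Big(1-\frac j{2(L+1)}\Big)\in(2^{-h},2^{1-h}].$$
The grid consists of these levels and $0$. Set
$$B=12kLT_1,\qquad V_h=\frac{kLT_h}{4Q},\qquad V=V_1.$$
Then $B\ge T/n$ and $V\ge T/n^2$. In *scenario $h$*, the slots of blocks $1,\dots,h$ are drawn independently, all from $P_0$ or all from $P_x$. Afterwards every seller is absent.

*Step 1: the benchmark under the planted law.* In scenario $h$, offer $\pi_{h,x_i}$ to every seller $(i,a)$ with $x_i\ne\bot$. Nobody accepts before block $h$. In a slot of block $h$, the accepting indices are
$$\{i\in C_{\varphi,d}:\sigma_i=x_i\}\ \cup\ \{i:x_i\ne\bot,\ \sigma_i>x_i\}.$$
Condition on $(\varphi,d)$ and average over $x$ and $\sigma$. Membership is then independent across $i$. By Lemma 3(i), the first set has expected size $|C_{\varphi,d}|\,kL\beta/Q\in[kL/2,2kL]$. The second has expected size at most $2kL$. So, except with probability $2e^{-k}$,
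$$\text{the slot yields at least }kL/(4Q)\text{ and at most }12kL\text{ sellers accept.}\tag{7}$$
With probability at least $1-2Te^{-k}\ge1/2$, (7) holds throughout the block. The vector then pays at most $B$ and earns at least $V_h$. Conversely, every item costs more than $2^{-h}$ and adds at most $1/Q$. On this event,
$$V_h\le\mathrm{OPT}\le2^hB/Q=96V_h.$$

*Step 2: the policy under the null law.* Let $B_g$ be the policy's expected spending in block $g$ of scenario $H$. This is also its expected spending in that block in every scenario $h\ge g$. It buys at most $2^gB_g$ items there in expectation. By Lemma 3(ii), in scenario $h$,
$$Q\,\mathbb E\,G\le36kT_h+\frac1b\sum_{g\le h}2^gB_g.$$
Since $\sum_h2^{-h}\sum_{g\le h}2^gB_g\le2B$, some $h$ has $\sum_{g\le h}2^gB_g\le2^{h+1}B/H$. For this $h$,
$$\mathbb E\,G\le V_h\Big(\frac{144}L+\frac{192}{bH}\Big).\tag{8}$$

*Step 3: the policy cannot tell the laws apart.* Run the policy with the same coins under $P_0$ and $P_x$, coupling the observations optimally in each slot while the runs agree. They separate with probability at most $\sum_t\mathbb E\,\mathrm{TV}(x,y_t)$, where $y_t$ is the query of the null run. These queries are independent of $x$. By Lemma 3(iii), the probability averages to at most $4Te^{-k}$.

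So the planted expected reward exceeds (8) by at most $4T^2e^{-k}$. This is below $V_h/L$ for large $n$, because $k\ge n^{1/4}/2$. The event of Step 1 has probability at least $1/2$. Hence some cost sequence in that event has
$$\mathbb E\,G=O\Big(\frac1L+\frac1{bH}\Big)V_h.$$

*Step 4: parameters.* Let $\xi=\ln n/\Lambda$, which is at least $1/2$. Take $b=3+\lceil\xi\rceil$ and $L=\lfloor\ln Q/(4\ln\beta)\rfloor$. These meet the conditions of the construction for large $n$. We have $bH=\Omega(\ln n)$ and $L=\Theta(\ln n/\ln(2+\xi))$. Also $\Lambda=\ln n/\xi=O(L)$. Thus $\min\{L,bH\}=\Omega(R(n,\kappa))$.

If $\kappa\ge96$, the range is valid because $96V_H\le\kappa V$. If $2\le\kappa<96$, then $H=1$. In that case, make all sellers absent after the first slot at which the benchmark of the prefix reaches $V$. This gives $V\le\mathrm{OPT}\le V+1\le2V$ and does not increase $G$. ∎

The loss in Theorem 4 is due to the feedback. If costs and valuations were revealed after each slot, the buyer could post $p\sim\mu$ with probability $s$ and use $\hat r=r$ and $\hat m=m$. Lemma 1 would hold with $\beta=2$ and $L=0$, giving ratio $O(\Lambda)$ for every valuation.

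The same construction shows that subadditivity cannot be dropped.

**Corollary 2.** *For general monotone valuations, every attainable ratio is $n^{\Omega(1)}$, even for $\kappa=192$.*

*Proof.* Take $H=1$, $L=136$, $b=\lfloor Q^{1/822}\rfloor$, and the valuation $(f-17k/Q)^+$. Step 1 gives $V_1/2\le\mathrm{OPT}\le96V_1$. By Lemma 3(ii), the null expected reward is at most $(2Te^{-k}+2B/b)/Q=O(V_1/b)$. Step 3 adds $4T^2e^{-k}=O(V_1/b)$. ∎

### Extension to Stationary Markets

Suppose that the pairs $(c_t,f_t)$ are i.i.d., with arbitrary correlation within a slot. Let $\Pi=A^n$, $\rho=B/T$, and
$$v^*=\max_\nu\{\mathbb E\,\nu(r_t):\mathbb E\,\nu(m_t)\le\rho\}.$$
No policy with prices in $A$ earns more than $Tv^*$ in expectation, even if it knows the distribution, because its average play is a feasible $\nu$. In this setting no range is needed.

**Corollary 3.** *For subadditive valuations and $T\ge\mathrm{poly}(n,\ln K,1/\rho)$, a policy with no knowledge of the distribution achieves*
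$$\mathbb E\,G\ge\Omega\Big(\frac{\ln\ln n}{\ln n}\Big)Tv^*-O(T^{3/4}\ln T).$$
*The factor is optimal up to a constant for $n\le T\le\exp(n^{1/5})$, even with a known XOS valuation.*

*Proof.* Use $N=\lfloor\sqrt T\rfloor$ segments, each with $N$ slots and budget $\rho N$. In each segment run LAP with $\kappa=1$, $\delta=1/T$, and a power of two $V\in[1,N]$. The budget condition holds for $T$ as stated.

Mix the optimal $\nu$, with weight $1/4$, with the zero vector. By Lemma 2, with probability at least $1-2/T$ this mixture pays at most $\rho N/2+n\ell\le\rho N$ in a segment and earns at least $Nv^*/8-\ell$. If $Nv^*\ge16\ell$, take $V\in(Nv^*/32,Nv^*/16]$. Theorem 3 then gives expected reward $\Omega(Nv^*/R(n,1))-O(n\ell/\rho)$ per segment. If $Nv^*<16\ell$, this bound is trivial.

Choose $V$ across segments with Exp3 (Auer et al. 2002). With $M$ arms, $N$ rounds and rewards in $[0,1]$, its expected regret is $O(\sqrt{NM\ln M})$. Here $M=O(\ln T)$ and rewards lie in $[0,N]$, so the loss is $O(T^{3/4}\ln T)$. For $T$ as stated, this also dominates $Nn\ell/\rho$.

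For the lower bound, take $H=1$ in Theorem 4, without the final truncation. Given $x$, the market is i.i.d. with $\rho=12kL$. By Markov's inequality, with probability at least $1/2$ over $x$, (7) fails with conditional probability at most $4e^{-k}$. For such $x$, the hidden vector earns at least $kL/(8Q)$ and pays at most $2\rho$ per slot in expectation, so $Tv^*\ge V_1/4$. By Steps 2–4, one such $x$ has $\mathbb E\,G=O(V_1\ln\ln n/\ln n)$. ∎

## 5 Conclusion

We determined, up to constant factors, how closely a budgeted buyer can approach the best fixed prices from accept/reject feedback with regret polynomial in the number of sellers. The ratio is $\Theta(\Lambda)$ for submodular valuations and $\Theta(R(n,\kappa))$ for XOS and subadditive valuations. Complements force a polynomial ratio.

Two questions remain. The additive terms in Theorems 2 and 3 differ by $\ln|\Pi|$ and polylogarithmic factors. We also do not know whether the subadditive guarantee can be obtained efficiently from an offline optimization oracle.

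## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1): 48–77.

Badanidiyuru, A.; Kleinberg, R.; and Singer, Y. 2012. Learning on a budget: posted price mechanisms for online procurement. In *EC*.

Balkanski, E.; and Hartline, J. D. 2016. Bayesian budget feasibility with posted pricing. In *WWW*.

Bei, X.; Chen, N.; Gravin, N.; and Lu, P. 2012. Budget feasible mechanism design: from prior-free to Bayesian. In *STOC*.

Castiglioni, M.; Lunghi, A.; and Marchesi, A. 2026. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

Charalampopoulos, A.; Fotakis, D.; and Tolias, T. 2026. Repeated Descent: a framework for online budget-feasible auctions. arXiv:2606.01142.

Cohen, A.; Hazan, T.; and Koren, T. 2016. Online learning with feedback graphs without the graphs. In *ICML*.

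Immorlica, N.; Sankararaman, K. A.; Schapire, R.; and Slivkins, A. 2019. Adversarial bandits with knapsacks. In *FOCS*.

Liu, X.; Chan, H.; Li, M.; Wu, W.; and Tran-Thanh, L. 2025. Non-stochastic budgeted online pricing with semi-bandit feedback. In *AAAI*.

Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.

Nisan, N.; and Wigderson, A. 1994. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2): 149–167.

Okoroafor, P.; Gupta, V.; Kleinberg, R.; and Goh, E. 2023. Non-stochastic CDF estimation using threshold queries. In *SODA*.

Sankararaman, K. A.; and Slivkins, A. 2018. Combinatorial semi-bandits with knapsacks. In *AISTATS*.

Singer, Y. 2010. Budget feasible mechanisms. In *FOCS*.

Singla, A.; and Krause, A. 2013. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*.

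Streeter, M.; and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NeurIPS*.

Wyner, A. D. 1975. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2): 163–179.

Zhou, Y.; Chakrabarty, D.; and Lukose, R. 2008. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*.
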